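# A CORRECTED HALPERN-BASED EXTRAGRADIENT THEOREM IN BANACH SPACES: A SHORT PROOF AND THREE COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Zhu stated a strong convergence theorem for a hybrid Halpern-based extragradient algorithm in uniformly convex and uniformly smooth Banach spaces. We show that the theorem is false as stated, for three independent reasons, and give a short self-contained proof of a corrected version in the same spaces. The correction removes a half-space from the projection step, takes the approximate fixed points from a bounded convex set containing the desired solution, and expresses the Lipschitz-type condition through the Lyapunov function. The second change is void for bounded domains, the third is void in Hilbert spaces, and none can simply be omitted. The original Lipschitz-type condition can be kept if the extragradient step is replaced by a proximal step and a projection.

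**Keywords.** Banach space; Counterexample; Halpern iteration; Nonexpansive mapping; Pseudomonotone equilibrium problem.

**2020 Mathematics Subject Classification.** 47H09, 65K15, 90C30.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth real Banach space $E$, and let $T:C\to C$ be nonexpansive, with fixed point set $Fix(T)$. In Hilbert spaces, Halpern [1] approximated fixed points by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.$$
In Banach spaces, Xu [2] and Matsushita and Takahashi [3] used projections involving closed convex hulls of approximate fixed points.

Next, let $f:C\times C\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem has the solution set
$$EP(f,C)=\{q\in C: f(q,p)\ge0\ \text{ for all }p\in C\}.$$
Extragradient methods for this problem were studied by Tran, Muu, and Nguyen [4] and, in Banach spaces, by Jouymandi and Moradlou [5] and Hieu and Strodiot [6].

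To find a point of $\Omega=EP(f,C)\cap Fix(T)$, Shi and Zhu [7] combined these methods. In the notation of Section 2, they set $x_1=x\in C$ and
$$
y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\phi(y,x_n)\},\qquad
z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\tfrac12\phi(y,x_n)\},\tag{1.1}
$$
$$
\begin{cases}
C_n=\overline{co}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\\
Q_n=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}J^{-1}(\alpha_nJx+(1-\alpha_n)Jz_n).
\end{cases}\tag{1.2}
$$
Their main result [7, Theorem 3.1] asserts that $x_n\to\Pi_\Omega x$ under the conditions recalled in Section 3.

**This assertion is false, so it cannot be proved at full strength.** Section 4 gives three examples satisfying all its hypotheses in which $\{x_n\}$ is eventually constant at a point outside $\Omega$. They correspond to three gaps in the original proof.

1. Inequality (3.2) of [7] needs the solution to lie in $Q_n$, which can fail even in the Euclidean plane.
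2. Bruck's inequality is applied to the points generating $C_n$, which need not lie in a fixed bounded set.
3. Inequality (3.1) of [7] needs a Lipschitz-type condition in terms of $\phi$, whereas the assumed one is in terms of the norm.

Theorem 3.1 below gives the intended conclusion once $Q_n$ is removed, $C_n$ is formed inside a bounded convex set containing $\Pi_\Omega x$, and the $\phi$-Lipschitz-type condition of [5] is assumed. Theorem 3.2 makes the first two changes and replaces (1.1), but keeps the original assumptions on $E$, $C$, $T$, $f$, and the parameters.

The closest convergence argument known to us is that of Aoyama, Kimura, and Kohsaka [8, Theorem 4.1]. Like [7], it uses an auxiliary duality inequality and a case distinction based on Maingé's lemma [9]. That case distinction is often packaged in a lemma of Saejung and Yotkaew [10]. Our proof needs none of these tools, since one elementary inequality, applied to each of the three minimizations, gives the whole recursion. We also replace both the demiclosedness principle and Bruck's inequality [11] by one short direct argument. Bruck's proof goes through Rademacher type; see [12].

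Several ingredients are known. Lemma 2.1 is the three-point inequality of Chen and Teboulle [13], and the estimate in Lemma 3.1 is essentially that of [4, 5]. The statement of Lemma 2.2 follows from [11]. Our proof of it joins the classical two-point argument behind Browder's demiclosedness principle [14] to a greedy convex approximation step as in [15]. Moving a residual divided by $\alpha_n$ into the error term is a device we recall from work on split feasibility problems, and we do not claim it as new. The step in Theorem 3.2 follows the separation idea of [16, 17].

## 2. Preliminaries

Let $J:E\to E^*$ be the normalized duality mapping. We use the following standard facts. The space $E$ is reflexive and strictly convex, $J$ is bijective and uniformly continuous on bounded sets, and $2J$ is the derivative of $\|\cdot\|^2$ [18]. Moreover, by [19, Theorem 2], for bounded sequences $\{a_k\},\{b_k\}$ and fixed $s\in(0,1)$,
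$$
s\|a_k\|^2+(1-s)\|b_k\|^2-\|sa_k+(1-s)b_k\|^2\to0\quad\Longrightarrow\quad a_k-b_k\to0.\tag{2.1}
$$

The Lyapunov function is $\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2$. It satisfies
$$
(\|a\|-\|b\|)^2\le\phi(a,b)\le(\|a\|+\|b\|)^2.\tag{2.2}
$$
For $s=\frac12$, the nonnegative expression in (2.1) equals $\frac12\phi(a_k,b_k)-\phi(\frac{a_k+b_k}2,b_k)$. Hence, for bounded sequences,
$$
\phi(a_k,b_k)\to0\quad\Longrightarrow\quad a_k-b_k\to0.\tag{2.3}
$$
For a nonempty closed convex set $D$, the generalized projection $\Pi_Dv$ is the unique minimizer of $\phi(\cdot,v)$ on $D$.

**Lemma 2.1.** *Let $g$ be a real convex function on a convex set $D\subset E$, and let $w$ minimize $G=\|\cdot\|^2+g$ on $D$. Then, for every $p\in D$,*
$$
G(p)-G(w)-\phi(p,w)=g(p)-g(w)+2\langle p-w,Jw\rangle\ge0.
$$

*Proof.* The equality follows from the definition of $\phi$. For $s\in(0,1)$, minimality and convexity give
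$$0\le\|w+s(p-w)\|^2-\|w\|^2+s(g(p)-g(w)).$$
Divide by $s$ and let $s\to0$. $\square$

**Lemma 2.2.** *Let $B\subset C$ be bounded, closed, and convex, and put $F_\varepsilon=\{z\in B:\|z-Tz\|\le\varepsilon\}$. If $q\in\overline{co}F_\varepsilon$ for every $\varepsilon>0$, then $Tq=q$.*

*Proof.* Call a sequence $\{v_k\}\subset B$ *almost fixed* if $v_k-Tv_k\to0$. Let $\{v_k\}$ and $\{w_k\}$ be almost fixed, let $0<s<\frac12$, and put
$$
m_k=(1-s)v_k+sw_k,\qquad a_k=\frac{Tm_k-v_k}{s},\qquad b_k=\frac{w_k-Tm_k}{1-s}.
$$
Nonexpansiveness bounds both $\|a_k\|$ and $\|b_k\|$ by $\|w_k-v_k\|+o(1)$, while $sa_k+(1-s)b_k=w_k-v_k$. By (2.1),
$$Tm_k-m_k=s(1-s)(a_k-b_k)\to0.$$
Thus $\{m_k\}$ is almost fixed.

Let $\rho$ be the infimum of $\limsup_k\|v_k-q\|^2$ over all almost fixed sequences. Such sequences exist because each $F_\varepsilon$ is nonempty. Given one, use $q\in\overline{co}F_{1/k}$ to choose $w_k\in F_{1/k}$ with $\langle w_k-q,J(v_k-q)\rangle\le1/k$. The gradient inequality for $\|\cdot\|^2$ at $m_k-q$ gives
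$$
\begin{aligned}
\|m_k-q\|^2&\le\|v_k-q\|^2+2s\langle w_k-v_k,J(m_k-q)\rangle\\
&\le\|v_k-q\|^2+2s\langle w_k-v_k,J(v_k-q)\rangle+s\,\omega(s)\\
&\le(1-2s)\|v_k-q\|^2+2s/k+s\,\omega(s).
\end{aligned}
$$
Here $\omega(s)=2M\sup\{\|Ja-Jb\|:\|a\|,\|b\|\le M,\ \|a-b\|\le sM\}$ and $M=\operatorname{diam}B$.

Take upper limits and then the infimum over $\{v_k\}$. This yields $\rho\le(1-2s)\rho+s\,\omega(s)$, that is, $2\rho\le\omega(s)$. Since $\omega(s)\to0$ as $s\to0$, we have $\rho=0$. Finally, $\|q-Tq\|\le2\|q-v_k\|+\|v_k-Tv_k\|$ for every almost fixed sequence, so $\|q-Tq\|\le2\sqrt\rho=0$. $\square$

## 3. Main Results

Throughout this section, $E,C,T,f$ are as in Section 1 and $\Omega\ne\emptyset$. The conditions of [7] are as follows, for all $u,v,w\in C$ and some $c_1,c_2>0$.

- **(A1)** $f(u,v)\ge0$ implies $f(v,u)\le0$.
- **(A2)** $f(u,v)+f(v,w)\ge f(u,w)-c_1\|u-v\|^2-c_2\|v-w\|^2$.
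- **(A3)** $\limsup_nf(u_n,v)\le f(q,v)$ whenever $u_n\in C$ and $u_n\rightharpoonup q$.
- **(A4)** $f(u,\cdot)$ is convex and subdifferentiable at every point of $C$.

In (A3), the misprint $f(x,y)$ in [7] is read as $f(q,y)$, which is how it is used there. A further condition (A0) in [7] asks that $C$ have an interior point or that each $f(u,\cdot)$ have a point of continuity. We do not need it.

The $\phi$-Lipschitz-type condition of [5], which coincides with (A2) in Hilbert spaces, is

- **(A2′)** $f(u,v)+f(v,w)\ge f(u,w)-c_1\phi(v,u)-c_2\phi(w,v)$.

As in [7], the parameters satisfy
$$
\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<t_n\to0,\quad0<\lambda'\le\lambda_n\le\lambda'',
$$
with $\theta:=\lambda''\max\{c_1,c_2\}<\frac12$.

**Remark 3.1.** By (A4), $f(u,\cdot)$ is lower semicontinuous and has a continuous affine minorant. The objectives minimized below are therefore strictly convex, lower semicontinuous, and coercive, so each has a unique minimizer.

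The set $\Omega$ is closed and convex. For $Fix(T)$ this is a standard consequence of strict convexity. For $EP(f,C)$ it follows from
$$EP(f,C)=\{p\in C:f(v,p)\le0\text{ for all }v\in C\}.$$
One inclusion is (A1). For the other, $v_s=p+s(v-p)$ satisfies $0=f(v_s,v_s)\le sf(v_s,v)$, and (A3) applies as $s\to0$.

---

**Algorithm 1. Corrected Halpern-based Extragradient Algorithm**

**Initialization.** Take $x_1=x\in C$ and a bounded closed convex set $B\subset C$ containing $\bar x=\Pi_\Omega x$.

**Iteration Step.** Compute $y_n,z_n$ by (1.1), and set
$$
\varepsilon_n=t_n\|x_n-Tx_n\|,\qquad x_{n+1}=\Pi_{D_n}J^{-1}(\alpha_nJx+(1-\alpha_n)Jz_n).
$$
Here $D_n=\overline{co}F_{\varepsilon_n}$, with $F_\varepsilon$ as in Lemma 2.2. More generally, $D_n$ may be any closed convex set with $\bar x\in D_n\subset\overline{co}F_{\varepsilon_n}$.

---

**Remark 3.2.** If $C$ is bounded, take $B=C$, so that $\overline{co}F_{\varepsilon_n}=C_n$. Otherwise, a bound $R\ge\|p\|$ for one $p\in\Omega$ suffices. Indeed, $\phi(\bar x,x)\le\phi(p,x)$ and (2.2) show that $B=\{z\in C:\|z\|\le R+2\|x\|\}$ contains $\bar x$.

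Since $x_n\in B$ for $n\ge2$, the sequence $\{x_n\}$ is bounded. Hence $\varepsilon_n\le2t_n\|x_n-\bar x\|\to0$.

**Lemma 3.1.** *Assume (A1), (A2′), (A3), and (A4). There are numbers $r_n\ge0$ such that*

*(a) $\phi(\bar x,z_n)+r_n\le\phi(\bar x,x_n)$ for all $n$; in particular, $\{z_n\}$ is bounded;*

*(b) if $r_n\to0$ and $z_n\rightharpoonup q$ along a subsequence, then $q\in EP(f,C)$.*

*Proof.* For $p\in C$, Lemma 2.1 applied to the two problems in (1.1) gives
$$
\begin{aligned}
2\lambda_nf(x_n,y_n)+\phi(y_n,x_n)+\phi(z_n,y_n)&\le2\lambda_nf(x_n,z_n)+\phi(z_n,x_n),\\
2\lambda_nf(y_n,z_n)+\phi(z_n,x_n)+\phi(p,z_n)&\le2\lambda_nf(y_n,p)+\phi(p,x_n).
\end{aligned}
$$
Add these and use (A2′). With $r_n=(1-2\theta)\big(\phi(y_n,x_n)+\phi(z_n,y_n)\big)$, we obtain
$$
\phi(p,z_n)+r_n\le\phi(p,x_n)+2\lambda_nf(y_n,p).\tag{3.1}
$$
Since $f(y_n,\bar x)\le0$ by (A1), taking $p=\bar x$ proves (a).

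Along the subsequence in (b), (2.2) and (2.3) give $y_n-x_n\to0$ and $z_n-y_n\to0$. Thus $y_n\rightharpoonup q$, and $\phi(p,z_n)-\phi(p,x_n)\to0$ by the uniform continuity of $J$ on bounded sets. Now (3.1) and $\lambda_n\ge\lambda'$ give $\liminf f(y_n,p)\ge0$. By (A3), $f(q,p)\ge0$. $\square$

**Theorem 3.1.** *Under (A1), (A2′), (A3), and (A4), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\bar x=\Pi_\Omega x$.*

*Proof.* Put $a_n=\phi(\bar x,x_n)$ and $d=\phi(\bar x,x)$. The function
$$G_n=\alpha_n\phi(\cdot,x)+(1-\alpha_n)\phi(\cdot,z_n)$$
differs by a constant from $\phi\big(\cdot,J^{-1}(\alpha_nJx+(1-\alpha_n)Jz_n)\big)$, so $x_{n+1}$ minimizes it on $D_n$. Lemmas 2.1 and 3.1(a) give
$$
a_{n+1}\le G_n(\bar x)-G_n(x_{n+1})\le(1-\alpha_n)a_n+\alpha_nb_n,\tag{3.2}
$$
where
$$
b_n=d-\phi(x_{n+1},x)-\frac{1-\alpha_n}{\alpha_n}\big(r_n+\phi(x_{n+1},z_n)\big).
$$

Fix $\eta>0$, and suppose that $b_n\ge\eta$ along a subsequence. We may assume that $x_{n+1}\rightharpoonup q$ along it. On this subsequence,
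$$
r_n+\phi(x_{n+1},z_n)\le\frac{\alpha_nd}{1-\alpha_n}\to0.
$$
Hence $z_n\rightharpoonup q$ by (2.3), and $q\in EP(f,C)$ by Lemma 3.1(b). For every $\varepsilon>0$, the weakly closed set $\overline{co}F_\varepsilon$ contains $x_{n+1}$ for all large $n$, and so contains $q$. By Lemma 2.2, $q\in\Omega$. The definition of $\bar x$ and weak lower semicontinuity now give the contradiction
$$
d\le\phi(q,x)\le\liminf\phi(x_{n+1},x)\le d-\eta.
$$

Therefore $b_n<\eta$ from some index $N$ on, and (3.2) yields
$$
a_{n+1}-\eta\le(a_N-\eta)\prod_{k=N}^n(1-\alpha_k)\to0.
$$
As $\eta$ is arbitrary, $a_n\to0$. By (2.3), $x_n\to\bar x$. $\square$

**Remark 3.3.** The choice $D_n=C_n\cap Q_n$ shows that the unmodified algorithm (1.1)–(1.2) converges to $\bar x$ if $C$ is bounded, (A2′) replaces (A2), and $\bar x\in Q_n$ for all $n$.

We next keep (A2) and change the step (1.1) instead.

**Theorem 3.2.** *Assume (A1)–(A4). In Algorithm 1, replace (1.1) by*
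$$
y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\|y-x_n\|^2\},\qquad z_n=\Pi_{H_n}x_n,
$$
*where $H_n=\{w\in C:f(y_n,w)\le0\}$. Then $x_n\to\Pi_\Omega x$ strongly.*

*Proof.* The proof of Theorem 3.1 uses (1.1) and (A2′) only through (a) and (b) of Lemma 3.1. We verify these with $r_n=\phi(z_n,x_n)$. The set $H_n$ is closed and convex by (A4) and contains $\bar x$ by (A1). Thus (a) follows from Lemma 2.1.

Put $\delta_n=\|x_n-y_n\|$ and $\sigma_n=\|z_n-x_n\|$. Lemma 2.1, after translation by $x_n$, gives
$$\lambda_n\big(f(x_n,w)-f(x_n,y_n)\big)\ge\langle w-y_n,J(x_n-y_n)\rangle,\qquad w\in C.$$
Together with (A2), this yields
$$
\lambda_nf(y_n,w)\ge\langle w-y_n,J(x_n-y_n)\rangle-\theta\delta_n^2-\theta\|w-y_n\|^2.\tag{3.3}
$$
For $w=z_n$ we get $0\ge\delta_n^2-\delta_n\sigma_n-\theta\delta_n^2-\theta(\delta_n+\sigma_n)^2$. Since $\theta<\frac12$, it follows that $(2-2\theta)\delta_n^2\le(\delta_n+\sigma_n)^2$, and hence
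$$\delta_n\le\frac{\sigma_n}{\sqrt{2-2\theta}-1}.$$

Along the subsequence in (b), we have $\sigma_n\to0$ by (2.3). So $\delta_n\to0$ and $y_n\rightharpoonup q$. For $p\in C$ and $s\in(0,1)$, take $w=y_n+s(p-y_n)$ in (3.3). Convexity gives $f(y_n,w)\le sf(y_n,p)$, so
$$
\lambda_nf(y_n,p)\ge-\delta_n\|p-y_n\|-\theta\delta_n^2/s-\theta s\|p-y_n\|^2.
$$
Let $n\to\infty$ along the subsequence, and then let $s\to0$. As $\lambda_n\ge\lambda'$, we obtain $\liminf f(y_n,p)\ge0$. Condition (A3) proves (b). $\square$

## 4. Numerical Examples

We compute the iterates of the original algorithm (1.1)–(1.2) exactly in three cases. In each, $f$ is continuous, monotone, and affine in its second variable, and (A0)–(A4) hold. The stopping test $x_n=y_n=Tx_n$ of [7] is never met. Parameters that are not specified may be any admissible ones.

**Example 4.1** (The set $Q_n$ can exclude the solution). Identify the Euclidean plane with $\mathbb C$, and let
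$$
C=\{z:|z|\le2\},\qquad Tz=\operatorname{Re}z,\qquad f(u,v)=\langle(1+3i)u,v-u\rangle.
$$
Then $f(u,v)+f(v,u)=-|u-v|^2$ and
$$f(u,v)+f(v,w)-f(u,w)=\langle(1+3i)(v-u),w-v\rangle.$$
So (A2) holds with $c_1=c_2=\sqrt{10}/2$. Since $f(0,\cdot)=0$ and $f(u,0)=-|u|^2$, we have $\Omega=\{0\}$.

Take $x=1$, $\lambda_n=0.3<1/\sqrt{10}$, and $\alpha_n=1/(n+101)$. If $x_n\in[-1,1]$, the unconstrained minimizers in (1.1) lie in $C$, and
$$
y_n=(0.7-0.9i)x_n,\qquad z_n=-(0.02+0.36i)x_n,\qquad C_n=[-2,2].
$$
As $Q_1=C$,
$$
x_2=\frac1{102}-\frac{101}{102}\cdot\frac1{50}=-\frac1{100}.
$$
Whenever $x_n=-\frac1{100}$, we have $C_n\cap Q_n=[-2,-\frac1{100}]$. The point being projected has real part $\alpha_n+(1-\alpha_n)/5000>0$, so $x_{n+1}=-\frac1{100}$. Thus $x_n=-\frac1{100}\notin\Omega$ for all $n\ge2$.

Here $C$ is bounded and (A2′) holds, so the failure is due to $Q_n$ alone.

**Example 4.2** (The convex hull can be too large). Let $E=C=\ell_2$, with unit vectors $e_k$, and let $f=0$. Put
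$$
K=\Big\{w\in\ell_2:\sum_{k\ge1}k|w_k|\le1\Big\},\qquad T=I-P_K,
$$
where $P_K$ is the metric projection onto the closed convex set $K$. Then $T$ is nonexpansive, because $P_K$ is firmly nonexpansive.

Recall that $P_Kv=p$ exactly when $p\in K$ and $\langle v-p,w-p\rangle\le0$ for all $w\in K$. Testing with $w=\pm e_k/k$ shows that $P_Kv=0$ only for $v=0$. Hence $\Omega=\{0\}$.

For $k\ge2$, let $v_k^\pm=e_1\pm(k+1/k)e_k$. Every $w\in K$ satisfies
$$
\langle e_1\pm ke_k,w\rangle\le1=\langle e_1\pm ke_k,\pm e_k/k\rangle.
$$
Therefore $P_Kv_k^\pm=\pm e_k/k$, and $\|v_k^\pm-Tv_k^\pm\|=1/k$.

Take $x=e_1$, so that $\|x-Tx\|=1$. If $x_n=x$, then $y_n=z_n=x$ and $Q_n=C$. Choosing $k\ge2$ with $1/k\le t_n$ shows that $x=\frac12(v_k^++v_k^-)\in C_n$. Thus $x_n=e_1\notin\Omega$ for all $n$.

Here (A2′) holds and removing $Q_n$ changes nothing, so the restriction to $B$ cannot simply be dropped.

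**Example 4.3** (Condition (A2) does not control the step (1.1)). Let $E=\mathbb R^2$ with the $\ell_4$ norm, and let $C=\{(1,s):|s|\le\frac12\}$. Write $s$ for the point $(1,s)$, and put
$$T=I,\qquad f(s,t)=s(t-s).$$
Then (A2) holds with $c_1=c_2=\frac12$, and $\Omega=\{0\}$. Take $x=\frac12$ and $\lambda_n=\frac12$.

The derivative of $t\mapsto\frac12\phi(t,s)$ is $j(t)-j(s)$, where $j(t)=t^3/\sqrt{1+t^4}$ is increasing and $j(\frac12)<\frac18$. Suppose that $x_n=\frac12$.

The first objective in (1.1) has derivative $\frac14+j(t)-j(\frac12)$, which is positive for $t\ge0$. Hence $y_n<0$. The second objective has derivative $\frac12y_n+j(t)-j(\frac12)$, which is negative on $[-\frac12,\frac12]$. Hence $z_n=\frac12$. Since $C_n=Q_n=C$, we conclude that $x_n=\frac12\notin\Omega$ for all $n$.

Here $C$ is bounded and removing $Q_n$ changes nothing, so (A2′) cannot be replaced by (A2) in Theorem 3.1.

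## 5. Conclusion

The theorem of [7] does not hold as stated. Its conclusion holds after three corrections, each of which is needed even when the other two are made. The corrected theorem follows from two elementary lemmas and the single recursion (3.2). The original assumptions on $f$ can be kept by changing the step (1.1). For an unbounded domain, both corrected algorithms require a bounded set known to contain $\Pi_\Omega x$.
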